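\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Three Bins per Truck Reproduce Any Grain Mix\\
When Every Bin Holds a Truckload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the grain mixing problem, each truck is loaded from a pair of bins and paid by
weight and protein content. We ask how many bins a truck needs in order to do
everything that unrestricted mixing can do. If every bin holds at least one truckload,
the answer is three: any loading plan can be replaced by one that uses at most three
bins per truck and gives every truck exactly the same weight and protein content. If
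every bin holds at least $1/\rho$ truckloads, the sharp bound is
$\lceil\rho\rceil+2$. It follows that every majorization between real vectors is
realized by a doubly stochastic matrix with at most three nonzero entries per row.
The three-bin proof uses a fixed point; with four bins we give a polynomial-time
construction. For identical trucks, bins of at least a truckload, a fixed number of
price grades, and costs that do not depend on the bins used, the optimal profit is
strongly NP-hard to compute with two bins per truck and computable in polynomial time
with three.
\end{abstract}

\section{Introduction}
Grain elevators price wheat in steps according to its protein content. A farmer can
therefore gain by blending wheat from different bins so that each truck just reaches
a step. \citet{noor21} introduced evolutionary algorithms for this grain mixing
problem, and \citet{nyzs21} studied its hardness through reductions from
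$3$-dimensional matching. In their formulation, a solution gives each truck a pair of
bins and a mixing ratio.

Limiting the number of bins is natural, since a truck cannot tour the whole farm. But
a limit may also exclude good blends. We ask for the smallest limit that excludes
none. It is not evident that any constant will do. Every truck may need a different
protein content, and loading some trucks can leave small remainders in many bins for
the others to collect.

We show that three is the right number whenever each bin holds a truckload, however
many bins, trucks and target protein contents there are (Theorem~\ref{thm:main}). The
bound is sharp, it fails for slightly smaller bins, and no constant bound exists if a
second quality attribute must also be preserved (Proposition~\ref{prop:sharp}). Under
the same assumption, a plan with four bins per truck can be constructed in polynomial
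time (Theorem~\ref{thm:alg}).

The third bin also changes the complexity of the problem. Suppose that the trucks are
identical, each bin holds a truckload, the number of price grades is fixed, and costs
do not depend on which bins a truck visits. Then the optimal profit is strongly
NP-hard to compute with two bins per truck, but can be computed in polynomial time
with three (Theorems~\ref{thm:easy} and~\ref{thm:hard}).

\section{Background}
The reductions of \citet{nyzs21} use half-truckload bins, many capacitated elevators
and forbidden pairs of bins. \citet{nsy22} developed the heuristic approach further.
We know of no earlier work on how many bins per truck are needed to match
unrestricted mixing.

If protein is ignored and every bin holds a truckload, two bins per truck suffice:
empty the bins one after another. The alias method of \citet{walker77} is a refinement
of this fact. With arbitrary bin sizes, the question becomes bin packing with
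splittable items and cardinality constraints, which is NP-hard
\citep{chung06,epstein11}. When protein is prescribed, a basic solution of the
loading equations for $T$ trucks and $n$ bins has at most $2T+n$ nonzero entries.
This controls the average number of bins per truck, but one truck may still use all
$n$ bins.

The closest result is due to \citet{dobbins15}: every point of a $Tk$-dimensional
polytope is the average of $T$ points in its $k$-dimensional faces. For $k=1$, this
gives three bins per truck when all $T$ loads have the same weight and protein content
and together use at most $T+2$ bins. \citet{bfz19} simplified the proof, and
\citet{df18} treated certain unequal weights. These results concern a single polytope
and rest on a symmetry that permutes the points. Trucks with different protein
contents have different polytopes of possible loads, so that symmetry is absent. We
borrow from these proofs the idea of measuring by a continuous function how far a
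point is from a low-dimensional face.

A plan that empties all bins is also a martingale coupling of two discrete measures
\citep{strassen65}. \citet{bj16} constructed couplings that send each point to at most
two points when the first measure has no atoms, which corresponds to infinitesimal
trucks. An atom, in contrast, is sent to its \emph{shadow}, a least-variance portion of
what remains, and this may contain many points. The exchange in Step~3 of our main
proof is the reason why a shadow has no gaps.

\section{Grain Mixing with Few Bins per Truck}
\subsection{A Simple Example}
A farm has four bins of $125$ bushels each. Bins $A$ and $B$ have $11\%$ protein, and
bins $C$ and $D$ have $13\%$. There are five trucks of capacity $100$. The elevator
pays $\$6$ per bushel at $12\%$ or more, and $\$4$ otherwise.

Taking $25$ bushels from every bin on every truck earns $\$3000$. This cannot be
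matched with two bins per truck. Every truck would have to be full at exactly $12\%$,
so it would take $50$ bushels from each of its bins, and $125$ is not a multiple of
$50$. Table~\ref{tab:example} earns $\$3000$ with three bins per truck. Some care is
needed even here: pairing $A$ with $C$ twice and $B$ with $D$ twice would leave the
last truck to visit all four bins.

\begin{table}[ht]
\centering
\caption{Bushels loaded in a three-bin plan for the example}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Truck} & $A$ & $B$ & $C$ & $D$\\ \hline
1 & 50 & 0 & 50 & 0\\
2 & 25 & 25 & 50 & 0\\
3 & 50 & 0 & 25 & 25\\
4 & 0 & 50 & 0 & 50\\
5 & 0 & 50 & 0 & 50\\ \hline
\end{tabular}
\end{table}

\subsection{Problem Definition}
There are $n$ bins with stocks $a_i>0$ and protein contents $p_1\le\dots\le p_n$. A
\emph{plan} for $T$ trucks is a matrix $x=(x_{ri})\ge0$ with $\sum_r x_{ri}\le a_i$
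for every $i$. Its row $x_r$ is the \emph{load} of truck $r$, whose weight $q_r$ and
protein content $t_r$ are given by
\[
q_r=\sum_i x_{ri},\qquad q_rt_r=\sum_i p_ix_{ri}.
\]
Empty trucks are ignored. Truck $r$ \emph{uses} bin $i$ if $x_{ri}>0$. In a
\emph{$k$-bin plan}, every truck uses at most $k$ bins. Two plans are
\emph{equivalent} if they give each truck the same weight and protein content.

Equivalent plans satisfy the same truck and elevator capacities and earn the same
revenue under any price functions. They also incur the same costs, provided that these
depend only on the truck, its weight, its protein content and its elevator. The
bin-dependent mixing and delivery costs of \citet{nyzs21} need not be preserved, and
our statements about profit exclude them. For the complexity results we use the
following problem.

\begin{definition}[$GM_k$]
The input has rational data and consists of:
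\begin{itemize}
\item $n$ bins as above, and $T$ trucks of capacity $1$, with $T$ given in unary;
\item elevators, each with a finite or infinite capacity;
\item $L$ grades, each specifying an elevator, a closed and possibly unbounded protein
interval, a price per unit, and a nonnegative cost per trip.
\end{itemize}
A solution is a $k$-bin plan together with a grade for each loaded truck, such that
the truck's protein content lies in the grade's interval and all capacities are
respected. The goal is to maximize revenue minus trip costs.
\end{definition}

An increasing premium-dockage curve is represented by one grade for each step, with
an interval of the form $[t,\infty)$.

\section{Existence Proofs}

\begin{theorem}\label{thm:main}
Let $\alpha=\min_i a_i$. Every plan is equivalent to a plan in which each truck $r$
uses at most $\lceil q_r/\alpha\rceil+2$ bins. In particular, if no load is heavier
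than the smallest stock, there is an equivalent $3$-bin plan.
\end{theorem}

The idea is to penalize the protein variance of exactly those trucks that use too
many bins. A fixed point makes the plan and the penalties consistent with each other,
and a count then shows that no truck is penalized.

\begin{proof}
We may assume that the $p_i$ are distinct. Otherwise, perturb them, apply the theorem
to the same plan with the perturbed protein contents, and take a convergent
subsequence as the perturbation vanishes. The bounds on the numbers of bins survive
in the limit.

Put $m_r=\lceil q_r/\alpha\rceil$, and let $\Pi$ be the polytope of plans equivalent
to the given one. Define a linear map $V:\Pi\to\mathbb R^T$ and a polytope $K$ by
\[
V_r(x)=\sum_i p_i^2x_{ri},\qquad K=V(\Pi).
\]
For $v\in K$, let $\Pi_v=\{x\in\Pi:V(x)=v\}$.

\medskip\noindent
\textbf{Step 1:} \emph{There is a continuous map $\xi:K\to\Pi$ such that $\xi(v)$ is
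a vertex of $\Pi_v$ for every $v$.}

The polytopes $\Pi_v$ share one constraint matrix, so their edges have finitely many
directions in total. Choose a vector $c$ orthogonal to none of these directions. Then
$c\cdot x$ has a unique minimizer $\xi(v)$ on $\Pi_v$, and it is a vertex. The minimum
value $g(v)$ describes the lower boundary of the polytope
$\{(V(x),c\cdot x):x\in\Pi\}$, so $g$ is a maximum of finitely many affine functions
on $K$. Hence $\{x\in\Pi:c\cdot x=g(V(x))\}$ is compact. The map $V$ is a continuous
bijection from this set to $K$, and therefore its inverse $\xi$ is continuous.

\medskip\noindent
\textbf{Step 2:} \emph{Choosing the plan.}

Let $\delta_r(v)$ be the $(m_r+3)$-th largest entry in row $r$ of $\xi(v)$, or $0$ if
$n<m_r+3$. The map $\delta:K\to\mathbb R^T_{\ge0}$ is continuous. We now use the
standard argument for variational inequalities \citep{hs66}. By Brouwer's theorem,
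the map that sends $v$ to the point of $K$ nearest to $v-\delta(v)$ has a fixed point
$v^*$. It satisfies $\delta(v^*)\cdot(v-v^*)\ge0$ for all $v\in K$. Put
$x=\xi(v^*)$ and $w=\delta(v^*)$. Then
\begin{equation}\label{eq:min}
x\text{ minimizes }\sum_r w_rV_r\text{ over }\Pi.
\end{equation}
The set $S=\{r:w_r>0\}$ consists of the trucks that use at least $m_r+3$ bins in $x$.
Suppose for a contradiction that $S\ne\emptyset$. Let $J$ be the set of bins $j$ such
that some truck in $S$ uses two bins $i,k$ with $i<j<k$.

\medskip\noindent
\textbf{Step 3:} \emph{The trucks in $S$ take the entire stock of every bin in $J$.}

Suppose that $r\in S$ uses $i$ and $k$, and let $i<j<k$. Write
$p_j=\theta p_i+(1-\theta)p_k$ with $0<\theta<1$, and put
$u=e_j-\theta e_i-(1-\theta)e_k$, where the $e_l$ are unit vectors. Then
\[
\sum_l u_l=0,\qquad \sum_l p_lu_l=0,\qquad \sum_l p_l^2u_l<0.
\]
If bin $j$ has unused stock, add $\varepsilon u$ to $x_r$. If a truck $r'\notin S$
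uses bin $j$, add $\varepsilon u$ to $x_r$ and subtract it from $x_{r'}$. For small
$\varepsilon>0$, either change stays in $\Pi$. Since $w_r>0$ and $w_{r'}=0$, it
contradicts \eqref{eq:min}. This proves the claim.

The lowest-numbered bin used by a truck in $S$ is not in $J$. Consequently,
\begin{equation}\label{eq:count}
\alpha|J|\le\sum_{j\in J}a_j<\sum_{r\in S}q_r\le\alpha\sum_{r\in S}m_r .
\end{equation}

\medskip\noindent
\textbf{Step 4:} \emph{The plan $x$ is not a vertex of $\Pi_{v^*}$.}

Take an unknown $z_{ri}$ for every pair with $r\in S$ and $x_{ri}>0$, and set all
other entries of $z$ to zero. Impose the equations
\begin{align*}
\sum_i z_{ri}=\sum_i p_iz_{ri}=\sum_i p_i^2z_{ri}&=0 &&(r\in S),\\
\sum_{r\in S}z_{rj}&=0 &&(j\in J).
\end{align*}
There are $3|S|+|J|$ equations and at least $3|S|+\sum_{r\in S}m_r$ unknowns. By
\eqref{eq:count}, there is a solution $z\ne0$.

We claim that all column sums of $z$ vanish, including those outside $J$. List the
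bins outside $J$ as $1=b_0<b_1<\dots<b_f=n$. A truck in $S$ uses at least two bins,
and every bin strictly between its first and last belongs to $J$. Its bins therefore
lie in exactly one interval $[b_{l-1},b_l]$. Let $Z$ be the sum of the rows $z_r$ over
the trucks belonging to this interval. No other truck in $S$ uses a bin $j$ with
$b_{l-1}<j<b_l$, so $Z_j=0$ for these bins. Thus $Z$ is supported on
$\{b_{l-1},b_l\}$. These two bins have different protein contents and
$\sum_iZ_i=\sum_ip_iZ_i=0$, so $Z=0$. Summing over the intervals proves the claim.

It follows that $x\pm\varepsilon z\in\Pi_{v^*}$ for small $\varepsilon>0$. This
contradicts Step~1. Hence $S=\emptyset$, and $x$ is the required plan.
\end{proof}

The theorem strengthens two classical results. \citet{hlp52} showed that $t$ is
majorized by $p$ exactly when $t=Xp$ for a doubly stochastic matrix $X$.
\citet{strassen65} showed that a probability measure $\mu$ precedes $\nu$ in convex
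order exactly when there are random variables $Y\sim\mu$ and $Z\sim\nu$ with
$\mathbb E[Z\mid Y]=Y$.

\begin{corollary}
If $t\in\mathbb R^n$ is majorized by $p\in\mathbb R^n$, then $t=Xp$ for a doubly
stochastic $X$ with at most three nonzero entries in each row. If $\mu$ and $\nu$ are
finitely supported on $\mathbb R$, $\mu$ precedes $\nu$ in convex order, and no atom
of $\mu$ is heavier than any atom of $\nu$, then $(Y,Z)$ can be chosen so that $Z$
takes at most three values given $Y$.
\end{corollary}

\begin{proof}
The matrix $X$ and the joint law of $(Y,Z)$ are plans that empty every bin. Any
equivalent plan has the same total weight, so it also empties every bin. Apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let the trucks have capacity $1$.
\begin{enumerate}
\item[(a)] For every $\rho>0$, there is an instance with one grade and all stocks at
least $1/\rho$ in which every optimal unrestricted plan has a truck using at least
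$\lceil\rho\rceil+2$ bins.
\item[(b)] If two linearly mixing attributes must be preserved on every truck, no
constant number of bins suffices, whatever lower bound is placed on the stocks.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $m=\lceil\rho\rceil$, and take $T$ so large that $n=(m-1)T+3<\rho T$. Choose
distinct rational $p_i$ with average $t$. The only grade pays $1$ per unit for protein
content at least $t$, with no cost or elevator capacity. Consider stock vectors in the
affine space
\[
\mathcal A=\Big\{a:\sum_i a_i=T,\ \sum_i p_ia_i=Tt\Big\},
\]
which has dimension $n-2$. Near its point $(T/n,\dots,T/n)$, all stocks exceed
$1/\rho$. Giving each truck the load $a/T$ earns the optimal profit $T$. Any plan with
this profit empties all bins and fills every truck at protein content exactly $t$.

The full loads of content $t$ on a given set of $m+1$ bins form a polytope of
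dimension at most $m-1$. So the stock vectors for which an $(m+1)$-bin plan earns $T$
lie in finitely many polytopes of dimension at most $(m-1)T=n-3$. Some rational point
of $\mathcal A$ near $(T/n,\dots,T/n)$ avoids them all.

(b) Let $\sigma$ be a positive integer. Give bin $i$ the attribute pair $(i,i^2)$ and
the stock $\sigma+1/n$. Fill $\sigma$ trucks from each bin alone, and put the
remainders on one last truck. Each attribute pair is a vertex of the convex hull of
all the pairs, so the loads of the first $\sigma n$ trucks are forced. The last truck
must use all $n$ bins.
\end{proof}

\section{Complexity Proofs}
\subsection{Constructing the Loads}
The proof of Theorem~\ref{thm:main} does not give an efficient algorithm. We obtain
one by allowing a fourth bin, or by assuming larger stocks. The \emph{type} of truck
$r$ is the pair $(q_r,t_r)$.

\begin{theorem}\label{thm:alg}
Let a plan with rational data and all $q_r\le1$ be given.
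\begin{enumerate}
\item[(a)] If all $a_i\ge1$, an equivalent $4$-bin plan can be found in polynomial
time.
\item[(b)] If all $a_i\ge\ell+2$, where $\ell$ is the number of types that occur an
odd number of times, an equivalent $3$-bin plan can be found in polynomial time.
\end{enumerate}
\end{theorem}

A \emph{task} consists of bins and of trucks with prescribed types, such that
$\sum a_i=\sum q_r$ and $\sum a_ip_i=\sum q_rt_r$. It is \emph{solvable} if some plan
realizes these types. By Strassen's theorem and the usual test for convex order on
the line, this holds exactly when
\[
D(\tau)=\sum_i a_i(\tau-p_i)_+-\sum_r q_r(\tau-t_r)_+
\]
is nonnegative for all real $\tau$. It suffices to check the points $\tau=p_i$,
because $D$ vanishes for large $|\tau|$ and is concave on each of the intervals into
which these points divide the line.

Call bin $i$ \emph{short} if $1<i<n$ and $a_i<1$. Call a task \emph{good} if it is
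solvable, the $p_i$ are distinct, all $q_r\le1$, and at most two bins are short. We
will load one truck at a time while keeping every remaining task good.

Let $0\le y\le a$ be a load of the right type for one truck. Removing the truck and
its load, and discarding empty bins, leaves a residual task with function $D_y$. We
call $y$ \emph{safe} if $D_y(p_i)\ge0$ for all $i$, which means that the residual task
is solvable. For a safe load, an index $j$ with $D_y(p_j)=0$ is a \emph{cut}.

A cut splits the residual task in two. Indeed, for any plan $x$ of that task,
\[
D_y(p_j)=\sum_r\Big(\sum_i x_{ri}(p_j-p_i)_+-q_r(p_j-t_r)_+\Big).
\]
By convexity each term is nonnegative, and it is positive if truck $r$ uses bins both
below and above $j$. So at a cut, trucks with $t_r<p_j$ use only bins $i\le j$, and
the other trucks use only bins $i\ge j$. Dividing the rest of bin $j$ so as to balance
the weights gives two solvable tasks.

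Finally, call a bin a \emph{suspect} if it is short or used by $y$, is not emptied by
$y$, and has unemptied bins on both sides. Every short bin of the residual task is a
suspect. After a split at $j$, every short bin of the lower task is a suspect strictly
below $j$, and every short bin of the upper task is a suspect strictly above $j$.

\begin{lemma}\label{lem:step}
In a good task, a truck of least protein content has a safe load that uses at most
four bins and has either at most two suspects, or a cut with at most two suspects
strictly on each side.
\end{lemma}

\begin{proof}
Let the truck have type $(q,t)$. If $t=p_1$, it uses only bin $1$ in every plan, and
we take that load. Otherwise, call bin $i$ \emph{low} if $p_i<t$ and \emph{high} if
$p_i\ge t$. Both kinds exist. Let $h$ be the first high bin, and let $s$ and $s'$ be
the numbers of short low and short high bins, so that $s+s'\le2$. Since no truck has
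content below $t$, every load $y\le a$ of type $(q,t)$ satisfies
\begin{equation}\label{eq:D}
D_y(\tau)\ge0\quad(\tau\le t),\qquad
D_y(\tau)=D(\tau)-\sum_i y_i(p_i-\tau)_+\quad(\tau\ge t).
\end{equation}

Call $y$ \emph{orderly} if it empties every high bin below the last high bin $k$ that
it uses. An orderly load is safe. By \eqref{eq:D}, $D_y\ge0$ outside $(t,p_k)$. No
stock remains at protein contents inside that interval, so $D_y$ is concave on it and
is nonnegative there too.

\medskip\noindent
\emph{The base load.} Arrange the low bins in a queue. If $s=0$, use increasing order.
If $s>0$, put the short bins first and bin $1$ last. Drawing at most one unit from the
front of this queue uses at most $\max(2,s+1)$ bins and leaves at most $s$ low
suspects. For $s=0$, this holds because bin $2$ is used only after bin $1$ is emptied.
For $s>0$, it holds because a new bin is used only after all short low bins are
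emptied.

Take weight $\lambda$ from the front of the queue and weight $q-\lambda$ from the high
bins in increasing order. For the smallest possible $\lambda$, the load contains no
low grain or all the high grain. Its content is then at least $t$, since
$\sum a_i(p_i-t)=\sum q_r(t_r-t)\ge0$. For the largest possible $\lambda$, it contains
no high grain or consists of the $q$ units of least protein. Its content is then at
most $t$, since the task is solvable. By continuity, some $\lambda$ gives content $t$.
This is the \emph{base load}, and it is orderly.

\medskip\noindent
\emph{Shifts.} For high bins $u<v$, a \emph{shift from $u$ to $v$} continuously
replaces grain of bin $u$ by a mixture of the same weight and protein content. The
mixture is drawn from bin $v$ and the next low grain in the queue. By \eqref{eq:D}, a
shift does not change $D_y(p_j)$ for $j\ge v$. A safe load therefore stays safe at
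least until there is a cut $j$ with $h\le j<v$. We stop as soon as there is such a
cut. This happens no later than when the low grain runs out, because then
$D_y(p_h)\le0$.

\medskip\noindent
\underline{Case 1}: $h=n$ or $h$ is short.

Take the base load. Every high bin that it uses, except the last, is short and emptied.
It thus uses at most $s'+1$ high bins and leaves at most $s'$ high suspects. There are
at most two suspects in all. At most $\max(2,s+1)+s'+1$ bins are used, which is at
most four unless $s=0$ and $s'=2$.

If five bins are used, they are $1,2,h,h+1,h+2$, and the two short bins $h,h+1$ are
emptied. Replace a mixture of grain from bins $1$ and $h+2$ by grain from bin $2$,
preserving weight and protein, until bin $1$ or bin $h+2$ is no longer used. This is
possible because $a_2\ge1$. The load is still orderly and now uses at most four bins.
Only $2$ and $h+2$ can be suspects.

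\medskip\noindent
\underline{Case 2}: $h<n$, $h$ is not short, and $s\le1$.

The only high bin in the base load is $h$. Let $v$ be the first short high bin, or
$v=n$ if there is none. Shift from $h$ to $v$ until $y_h=0$, bin $v$ is emptied, or a
cut stops the shift. The load uses at most two low and two high bins.

If $y_h=0$, there are at most $s+s'\le2$ suspects. If $v$ is emptied, there are at
most $s+\max(s',1)\le2$. If there is a cut $j$ with $h\le j<v$, the suspects below $j$
are among $h$ and one low bin, and the suspects above $j$ are among the short high
bins.

\medskip\noindent
\underline{Case 3}: $h<n$, $h$ is not short, and $s=2$.

Here $s'=0$, and again $h$ is the only high bin in the base load. If the base load
empties both short bins, it uses at most four bins and leaves at most two suspects.
Otherwise, shift from $h$ to $h+1$ until $y_h=0$, then from $h+1$ to $h+2$, and so on.
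No high bin before $n$ is overdrawn, since each has stock at least $1$. During the
shift from $u$ to $u+1$, the load uses only these two bins and the two short bins.
Stop at the first of the following events.
\begin{itemize}
\item Both short bins are emptied. Only $u$ and $u+1$ can be suspects.
\item There is a cut $j$ with $h\le j\le u$. Only the two short bins can be suspects
below $j$, and only $u$ and $u+1$ can be suspects above $j$.
\item Bin $n$ is emptied or is the only high bin in use. No high bin is a suspect.
\end{itemize}
One of these events must occur, and each gives the required load.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) First suppose that the $p_i$ are distinct. Let $b_i$ be the amount that the given
plan takes from bin $i$. Reduce the stock of this bin to $\max(1,b_i)$. If $b_i<1$,
add a dummy truck of type $(1-b_i,p_i)$. This produces a good task. Each application
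of Lemma~\ref{lem:step} loads one truck and leaves at most two good tasks, so at most
$T+n$ applications load all the trucks.

To find a load as in the lemma, enumerate the set of at most four used bins, the
subset of emptied bins, and the cut, if any. These polynomially many choices determine
the suspects. For each choice that meets the bound on suspects, the requirements on
$y$ are linear constraints in at most four variables. Take a vertex of any nonempty
feasible region. If this vertex uses fewer bins or empties more bins than specified,
it has no additional suspects.

The numbers keep polynomial length. Scale the protein contents so that the $p_i$ are
integers, and take a common denominator of all $a_i$, $q_r$ and $q_rt_r$. It is also a
denominator of each $D(p_j)$. By \eqref{eq:D} and Cramer's rule, one step multiplies
it by a determinant of order at most four whose entries are integers of absolute value
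at most $1+2\max_i|p_i|$. Splitting a task introduces no new denominator.

Now allow equal protein contents. For any specification of the bins allowed to each
truck, consider the linear program that minimizes
$\max_r|\sum_i p_ix_{ri}-q_rt_r|$ over plans with the weights $q_r$. If it is feasible,
its optimum is either $0$ or at least $2^{-N}$, where $N$ is a fixed polynomial in the
input length. Choose $\varepsilon=2^{-N}/(2n)$ and apply the algorithm above to the
given plan with protein contents $p_i+i\varepsilon$. For the bins it selects, the
linear program has value at most $n\varepsilon<2^{-N}$, and hence value $0$. Solving
that program gives the required plan.

(b) Add dummy trucks carrying the unused stock, so that we have a solvable task. For
each of the $\ell$ odd types $(q,t)$, load one truck from consecutive bins $i,i+1$
with $p_i\le t\le p_{i+1}$; the case $n=1$ is trivial. Each function
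$\tau\mapsto(p_j-\tau)_+$ is affine on $[p_i,p_{i+1}]$, so no value $D(p_j)$ changes.
The remaining trucks therefore have a plan, which linear programming finds. Discard
the dummy trucks. Every stock is still at least $2$, and the remaining trucks can be
paired by type. Treat each pair as one truck of weight at most $2$, and apply (a) with
all quantities halved.

It remains to divide a pair's load $z$ into two loads of equal type with at most three
bins each. This is immediate if $z$ uses at most three bins. Otherwise we use the
antipodal argument noted by \citet{dobbins15}. The polytope
\[
Q=\Big\{w:\sum_iw_i=\sum_ip_iw_i=0,\ |w_i|\le z_i/2\text{ for all }i\Big\}
\]
has dimension at least two, so its relative boundary is connected. This boundary is
covered by the closed set $C=\{w\in Q:w_i=z_i/2>0\text{ for some }i\}$ and by $-C$.
By symmetry both sets meet the boundary, so they have a common point $w$. The loads
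$z/2+w$ and $z/2-w$ each miss one of the four bins. We find $w$ by trying all pairs of
missing bins and solving a linear program for each.
\end{proof}

\subsection{Three Bins Against Two}

\begin{theorem}\label{thm:easy}
Suppose that all stocks are at least $1$ and $k\ge3$. Then the optimal profit of
$GM_k$ equals that of unrestricted mixing, and it can be computed in time $(T+1)^L$
times a polynomial in the input length. An optimal solution can be found within the
same time bound if $k\ge4$, or if $k=3$ and all stocks are at least $L+2$.
\end{theorem}

\begin{proof}
The two optima are equal by Theorem~\ref{thm:main}. To solve the unrestricted problem,
enumerate the numbers $N_g$ of trucks assigned to the grades $g$, with
$\sum_gN_g\le T$. Let $z_{gi}\ge0$ be the amount of bin $i$ sold in grade $g$, and put
$W_g=\sum_iz_{gi}$. If grade $g$ has interval $[t_g^-,t_g^+]$, require
\[
\sum_g z_{gi}\le a_i,\qquad W_g\le N_g,\qquad
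t_g^-W_g\le\sum_ip_iz_{gi}\le t_g^+W_g,
\]
omitting infinite bounds. The elevator capacities and the revenue are linear in the
$W_g$, and the $N_g$ determine the trip costs. This is a linear program.

Every unrestricted solution gives a feasible point of one of these programs with the
same profit. Conversely, dividing each $z_g$ equally among $N_g$ trucks gives an
unrestricted solution whose profit is at least the objective value. We thus obtain an
optimal plan with at most $L$ types. Theorem~\ref{thm:alg} gives the last assertion.
\end{proof}

For two bins we reduce from the following problem, which is strongly NP-complete
\citep{gj79}.

\begin{definition}[$3$-Partition]
Given $3m$ integers strictly between $B/4$ and $B/2$ with sum $mB$, decide whether
they can be divided into $m$ triples, each of sum $B$.
\end{definition}

\begin{theorem}\label{thm:hard}
For every fixed integer $\sigma\ge1$, deciding whether $GM_2$ can reach a given profit
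is strongly NP-complete. This holds even with all stocks at least $\sigma$, two
protein levels, one elevator of infinite capacity, one grade, and no costs.
\end{theorem}

\begin{proof}
Once the bins and the grade of each truck are specified, the best amounts are found by
a linear program. Hence the problem is in NP.

Take an instance of $3$-Partition and put $d=2\sigma+1$. Add $(d-3)m$ items of size
$B$, giving items $w_1,\dots,w_{dm}$ of total size $mB'$, where $B'=(d-2)B$. A group
of $d$ items with sum $B'$ contains at most $d-3$ added items. In a division into $m$
such groups, each must therefore contain exactly $d-3$. So such a division exists if
and only if the original instance has a solution. Put $M=B'+1$ and construct:
\begin{itemize}
\item an \emph{item bin} with $11\%$ protein and stock $(d-w_i/M)/2$ for each item
$i$;
\item $m$ \emph{group bins}, each with $13\%$ protein and stock $(d-B'/M)/2$;
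\item one \emph{spare bin} with $13\%$ protein and stock $d(d-1)m/2$;
\item $T=d^2m$ trucks, and one grade paying $1$ per unit at $12\%$ or more.
\end{itemize}
All stocks are at least $\sigma$, and all numerators and denominators are polynomially
bounded in $m$ and $B$. The two protein levels have the same total stock. We claim
that \emph{the items can be divided into $m$ groups of $d$ items with sum $B'$ if and
only if a $2$-bin plan sells all the grain.}

\medskip\noindent
\textbf{If part:} Suppose that all the grain is sold. Its average content is $12\%$,
so every loaded truck has content exactly $12\%$. Truck $r$ thus takes $q_r/2\le1/2$
from one item bin and the same amount from one $13\%$ bin. Each item bin and each
group bin needs at least $d$ trucks, and the spare bin needs at least $d(d-1)m$. These
lower bounds sum to $T$ at each protein level, so they all hold with equality.

The free space $1-q_r$ therefore sums to $w_i/M$ over the trucks of item bin $i$, to
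$B'/M$ over the trucks of each group bin, and to $0$ over the trucks of the spare bin.
Since $w_i>0$, every item bin shares a truck with a group bin. There are $dm$ item
bins and only $dm$ trucks at group bins. So item bin $i$ has exactly one such truck,
and its free space is $w_i/M$. Each group bin thereby determines $d$ items of sum
$B'$.

\medskip\noindent
\textbf{Only if part:} Given the groups, let item bin $i$ share one truck of weight
$1-w_i/M$ with the bin of its group, and $d-1$ full trucks with the spare bin. Mix
equal parts on every truck. This uses $T$ trucks and sells all the grain.
\end{proof}

In every instance of this reduction, three bins per truck suffice to sell all the
grain: divide each bin equally among the trucks and apply Theorem~\ref{thm:main}.

\section{Conclusion}
When every bin holds a truckload, three bins per truck reproduce the weights and
protein contents of any loading plan. If costs do not depend on the bins visited, a
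fourth bin can therefore never add profit. For identical trucks and a fixed number of
grades, the optimal profit is then computable in polynomial time, whereas the
restriction to pairs makes it strongly NP-hard.

We have not shown that the three-bin plan can always be found in polynomial time. Our
algorithm needs either a fourth bin or the larger stocks of Theorem~\ref{thm:alg}(b).
Removing this requirement remains open.

\begin{thebibliography}{99}

\bibitem[Beiglb\"ock and Juillet(2016)]{bj16}
M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal
martingale constraints. \emph{Annals of Probability}, 44:42--106, 2016.

\bibitem[Blagojevi\'c et~al.(2019)]{bfz19}
P.~V.~M. Blagojevi\'c, F.~Frick, and G.~M. Ziegler. Barycenters of polytope skeleta
and counterexamples to the topological Tverberg conjecture, via constraints.
\emph{Journal of the European Mathematical Society}, 21:2107--2116, 2019.

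\bibitem[Chung et~al.(2006)]{chung06}
F.~Chung, R.~Graham, J.~Mao, and G.~Varghese. Parallelism versus memory allocation in
pipelined router forwarding engines. \emph{Theory of Computing Systems}, 39:829--849,
2006.

\bibitem[Dobbins(2015)]{dobbins15}
M.~G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its
$d$-faces. \emph{Inventiones Mathematicae}, 199:287--292, 2015.

\bibitem[Dobbins and Frick(2018)]{df18}
M.~G. Dobbins and F.~Frick. Barycenters of points in polytope skeleta.
arXiv:1809.01613, 2018.

\bibitem[Epstein and van Stee(2011)]{epstein11}
L.~Epstein and R.~van Stee. Improved results for a memory allocation problem.
\emph{Theory of Computing Systems}, 48:79--92, 2011.

\bibitem[Garey and Johnson(1979)]{gj79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman,
1979.

\bibitem[Hardy et~al.(1952)]{hlp52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge
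University Press, second edition, 1952.

\bibitem[Hartman and Stampacchia(1966)]{hs66}
P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional
equations. \emph{Acta Mathematica}, 115:271--310, 1966.

\bibitem[Noor and Sheppard(2021)]{noor21}
M.~A. Noor and J.~W. Sheppard. Evolutionary grain-mixing to improve profitability in
farming winter wheat. In \emph{Applications of Evolutionary Computation}, pages
113--129. Springer, 2021.

\bibitem[Noor et~al.(2021)]{nyzs21}
M.~A. Noor, S.~Yaw, B.~Zhu, and J.~W. Sheppard. Optimal grain mixing is NP-complete.
arXiv:2112.08501, 2021.

\bibitem[Noor et~al.(2022)]{nsy22}
M.~A. Noor, J.~W. Sheppard, and S.~Yaw. Mixing grain to improve profitability in
winter wheat using evolutionary algorithms. \emph{SN Computer Science}, 3:172, 2022.

\bibitem[Strassen(1965)]{strassen65}
V.~Strassen. The existence of probability measures with given marginals.
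\emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\bibitem[Walker(1977)]{walker77}
A.~J. Walker. An efficient method for generating discrete random variables with
general distributions. \emph{ACM Transactions on Mathematical Software}, 3:253--256,
1977.

\end{thebibliography}
\end{document}
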